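\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{martins-theorem}{Martin's Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Prequential Test for Arbitrary Processes Observed with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An arbitrary finite-valued process is observed through a known finite memoryless channel. We show that, unless the channel is essentially noiseless, there is an infinite-horizon prequential test that almost surely accepts correct forecasts, and that every randomized forecasting strategy almost surely fails under some process. For essentially noiseless channels there is no such test. For a binary process whose values are misrecorded independently with known probabilities $e_j\le 1/4$, such a test exists if and only if $\sum_j e_j=\infty$.
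\end{abstract}

\maketitle

\section{Introduction}

Bob says that he knows the law of a stochastic process, and in every period he gives Alice the odds of the next outcome. Alice wants to judge him by a \emph{prequential} test, one that uses only these forecasts and the outcomes (Dawid (1984)). The main lesson of the literature on testing experts is that she cannot. Foster and Vohra (1998) showed that a forecaster who knows nothing can be calibrated. Sandroni (2003), Olszewski and Sandroni (2008) and finally Shmaya (2008) extended this to all Borel prequential tests: if correct forecasts are likely to pass under every process, then Bob can randomize so that he is likely to pass whatever happens.

Sandroni and Shmaya (2013) asked whether prior knowledge about the process can rescue Alice. When her knowledge is described by a convex and compact set of processes, finite data do not help. With infinite data they obtained a non-manipulable test for exchangeable binary processes. Their result involves two restrictions. Nature must toss one coin forever. Bob, too, must draw his forecasts from an exchangeable theory, and the test works by reconstructing that theory from the forecasts. This leaves open how much Alice has to know for the impossibility theorem to break down.

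We show that she needs to know nothing about the underlying process. It is enough that she knows how it is mismeasured. Suppose that a completely arbitrary binary sequence is recorded with independent errors, say one in a billion. Alice and Bob see the same record, and Bob forecasts its next entry. Then there is a Borel prequential test, using the infinite record, which correct forecasts pass with probability one, and which every randomized strategy of Bob fails with probability one for some underlying sequence. Bob may use any forecasting method, whether or not it is consistent with the model.

Our main theorem identifies all the finite memoryless observation channels for which this happens. They are the channels that are genuinely noisy: after redundant states are discarded, the outcome does not always reveal the state. Measurement errors, observations that are missing completely at random, and randomized experiments all qualify. For the remaining channels the impossibility theorem holds. A second theorem treats binary data whose error rate varies over time and stays at most $1/4$. There, a test with the two properties above exists exactly when errors occur infinitely often.

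The idea is easiest to see for signs $\pm1$ that are flipped with probability $e$. The product of the recorded signs in a block of $m$ periods has expectation $(1-2e)^m$ times the product of the true signs. Take blocks for which the factors $(1-2e)^m$ are square summable but not summable, and let Nature draw the true signs so that their block products have mean $a$. Because the factors are square summable, the outcomes in the blocks do not determine $a$. Because they are not summable, the forecasts of an honest expert do disclose what he comes to believe about $a$, unless they outperform a fixed benchmark, in which case Alice lets him pass. In other periods Nature transmits an infinite message. From the complete message Alice computes a candidate for the true signs, and checks it against the record. When the check succeeds she knows $a$. The beliefs of an honest expert must then have converged to $a$, and she may demand that his forecasts display this number. Against a strategic Bob, the message is a description of his own strategy. Alice decodes it into signs on which that strategy neither outperforms the benchmark nor displays the right number.

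\section{Setup}\label{setup}

Let $S$ be a finite set of \emph{outcomes} and $\Omega=S^\N$ the set of \emph{realizations}. For a compact metric space $Z$, the set $\Delta(Z)$ of probability measures carries the weak-$^*$ topology. A \emph{theory} is an element of $\Delta(\Omega)$, and a \emph{paradigm} is a set of theories. Write $y|_j=(y_0,\dots,y_{j-1})$. The \emph{forecast} of a theory $\nu$ over $y\in\Omega$ at period $j$ is $p_j=\nu(\,\cdot\mid y|_j)\in\Delta(S)$.

A \emph{prequential test} is a Borel map $T:(\Delta(S)\times S)^\N\to\{\mathrm{FAIL},\mathrm{PASS}\}$. It is \emph{finite} if it depends on finitely many periods. A theory $\nu$ \emph{passes} over $y$ if it gives positive probability to every $y|_j$ and $T(p,y)=\mathrm{PASS}$, where $p$ is its sequence of forecasts over $y$. A \emph{strategy} is a distribution $\zeta\in\Delta(\Delta(\Omega))$ from which Bob draws a theory. His chance of passing when the data are generated by $\mu$ is
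\[
\pi_T(\zeta,\mu)=\zeta\otimes\mu\bigl(\{(\nu,y):\nu\text{ passes over }y\}\bigr).
\]

\begin{definition}
Let $\Gamma$ be a paradigm. The test $T$ \emph{accepts $\Gamma$ with probability $1-\epsilon$} if $\mu(\{y:\mu\text{ passes over }y\})\ge1-\epsilon$ for all $\mu\in\Gamma$. It is \emph{$\epsilon$-manipulable w.r.t.\ $\Gamma$} if some strategy $\zeta$ concentrated on $\Gamma$ satisfies $\pi_T(\zeta,\mu)>1-\epsilon$ for all $\mu\in\Gamma$.
\end{definition}

These are the notions of Sandroni and Shmaya (2013). Our tests resist manipulation in the following sense, in which Bob is not confined to the paradigm.

\begin{definition}\label{def:universal}
Let $D\subseteq\N$ be infinite. The test $T$ is \emph{universally non-manipulable w.r.t.\ $\Gamma$ on $D$} if for every strategy $\zeta$, every $\mu\in\Gamma$ and every $j_0\in\N$ there is $\mu'\in\Gamma$ such that $\pi_T(\zeta,\mu')=0$ and $\mu'$ has the same marginal as $\mu$ on the periods outside $D\cap[j_0,\infty)$.
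\end{definition}

So any process in the paradigm can be turned into one on which Bob fails almost surely, by changing it only in late periods of $D$. In particular, such processes are dense in $\Gamma$.

We now describe the paradigms. Let $X$ be a finite set of \emph{states}. A \emph{channel} is a family $K=(K_z)_{z\in X}$ of elements of $\Delta(S)$, where $K_z$ is the law of the outcome in state $z$. For $x\in X^\N$ and $\lambda\in\Delta(X^\N)$ let
\begin{equation}\label{eq:paradigm}
P_x=\bigotimes_{j}K_{x_j},\qquad P_\lambda=\int P_x\,\lambda(\mathrm dx),\qquad
\Gamma_K=\{P_\lambda:\lambda\in\Delta(X^\N)\}.
\end{equation}
The law $\lambda$ of the states is unrestricted. Neither Alice nor Bob observes the states. The paradigm $\Gamma_K$ is convex and compact. It depends on $K$ only through the polytope $\conv K=\conv\{K_z:z\in X\}$, since a state whose outcome distribution is not a vertex can be replaced by an independent lottery over vertices. We take the next definition from Winter, Nascimento and Imai (2003).

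\begin{definition}
A channel $K$ is \emph{trivial} if distinct vertices of $\conv K$ have disjoint supports.
\end{definition}

The trivial channels are those that we informally call essentially noiseless.

\section{Results}

\subsection{Previous results}

The first proposition is Sandroni's (2003) theorem, in the form given by Sandroni and Shmaya (2013).

\begin{proposition}\label{prop:finite}
A finite test that accepts a convex and compact paradigm $\Gamma$ with probability $1-\epsilon$ is $(\epsilon+\delta)$-manipulable w.r.t.\ $\Gamma$ for all $\delta>0$.
\end{proposition}

Shmaya (2008) removed the finiteness assumption when all theories are allowed.

\begin{proposition}\label{prop:shmaya}
A prequential test that accepts $\Delta(\Omega)$ with probability $1-\epsilon$ is $(\epsilon+\delta)$-manipulable w.r.t.\ $\Delta(\Omega)$ for all $\delta>0$.
\end{proposition}

Sandroni and Shmaya (2013) showed that the two propositions cannot be combined.

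\begin{proposition}\label{prop:exch}
Let $\Gamma$ be the paradigm of exchangeable theories on two outcomes. Some prequential test $T$ accepts $\Gamma$ with probability $1$ and has the property that, for each $\zeta$ concentrated on $\Gamma$, the set $\{\mu\in\Gamma:\pi_T(\zeta,\mu)=0\}$ is co-meager in $\Gamma$.
\end{proposition}

\subsection{New results}

The paradigm $\Delta(\Omega)$ is $\Gamma_K$ for the identity channel. Our main theorem says that Proposition~\ref{prop:shmaya} extends to the trivial channels and to no others.

\begin{theorem}\label{thm:main}
Let $K$ be a channel with finitely many states and outcomes.
\begin{enumerate}
\item If $K$ is not trivial, then for every infinite $D\subseteq\N$ there is a prequential test that accepts $\Gamma_K$ with probability $1$ and is universally non-manipulable w.r.t.\ $\Gamma_K$ on $D$.
\item If $K$ is trivial, then every prequential test that accepts $\Gamma_K$ with probability $1-\epsilon$, where $\epsilon\ge0$, is $(\epsilon+\delta)$-manipulable w.r.t.\ $\Gamma_K$ for all $\delta>0$.
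\end{enumerate}
\end{theorem}

\begin{example}
A binary state is misrecorded with probability $e\in(0,1/2)$, or alternatively is replaced by a blank with probability $e\in(0,1)$. Both channels are non-trivial, however small $e$ is.
\end{example}

\begin{example}
In each period a new subject arrives, whose state is a pair of binary responses to two treatments. A fair coin selects the treatment, and the outcome consists of the treatment and the response to it. This channel is non-trivial. So part (1) applies to randomized experiments, with no assumption on the sequence of subjects other than its independence of the coins.
\end{example}

\begin{example}
By de Finetti's Theorem, an exchangeable binary theory is a mixture of sequences of independent tosses with a constant bias. Let the bias instead vary arbitrarily from toss to toss within an interval $[\underline q,\overline q]$. The mixtures of such sequences form $\Gamma_K$ for the channel that consists of the two extreme coins. Part (1) applies unless the interval is a point or is all of $[0,1]$, and in those two cases part (2) applies.
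\end{example}

The second theorem locates the amount of noise that is needed. Let $X=S=\{-1,+1\}$, and let $\Gamma_e$ be defined as in \eqref{eq:paradigm}, with the state of period $j$ misrecorded with probability $e_j$.

\begin{theorem}\label{thm:threshold}
Let $0\le e_j\le1/4$ for all $j$.
\begin{enumerate}
\item If $\sum_{j\in D}e_j=\infty$, then there is a prequential test that accepts $\Gamma_e$ with probability $1$ and is universally non-manipulable w.r.t.\ $\Gamma_e$ on $D$.
\item If $\sum_{j\in\N}e_j<\infty$, then for every prequential test $T$ that accepts $\Gamma_e$ with probability $1$ and every $\delta>0$ there is a strategy $\zeta$, not necessarily concentrated on $\Gamma_e$, such that $\pi_T(\zeta,\mu)>1-\delta$ for every theory $\mu$.
\end{enumerate}
\end{theorem}

The first parts of both theorems are proved in Section~\ref{proof}. The second parts adapt Shmaya's argument, and are proved in the appendix.

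\subsection{Additional comments}

\subsubsection*{Other non-manipulable tests}
Dekel and Feinberg (2006), Olszewski and Sandroni (2009) and Al-Najjar et al.\ (2010) let Alice examine Bob's whole theory. Pomatto (2021) characterizes the paradigms that can be tested in that framework with finite data. Stewart (2011) obtains a prequential test by allowing the rejection of an informed expert under some processes, and Shmaya (2008) obtains one that is not Borel. Our test is Borel and prequential, and it accepts the informed expert for every law of the states.

\subsubsection*{Bit commitment}
Cr\'epeau and Kilian (1988) discovered that a noisy channel allows a sender to commit to a secret. Winter, Nascimento and Imai (2003) proved that the commitment capacity is positive exactly for the non-trivial channels. We use their basic scheme, in which a secret is sent through the channel and is later opened by announcing the input, which the receiver checks against the output. Hiding a bit in a parity goes back to Wyner (1975). What we add is a commitment that is concealed in the outcomes but visible in correct forecasts, together with an opening that is chosen by diagonalization over Bob's strategies. Diagonalization against a deterministic forecaster appears in Oakes (1985).

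\subsubsection*{Scope}
The channel is known to Alice, and the noise does not feed back into later states. The infinite horizon cannot be avoided, by Proposition~\ref{prop:finite}. The test relies on a Borel selection theorem and is not offered as a practical procedure. We prove that the set of processes on which a strategy fails is large in the sense of Definition~\ref{def:universal}; we do not claim that it is co-meager, as it is in Proposition~\ref{prop:exch}.

\section{Proof of the first parts of Theorems~\ref{thm:main} and~\ref{thm:threshold}}\label{proof}

\subsection{Preliminaries}

In Theorem~\ref{thm:main} we may assume that the $K_z$ are the distinct vertices of $\conv K$. In both settings two of the states will be called $-1$ and $+1$, and we put $X_0=\{-1,+1\}$. We use the notation $P_x,P_\lambda$ also for states on a finite set $I$ of periods. We write $P(b)$ for the expectation of a function $b$ under $P$, and $\chi^2(P,R)=\int(\mathrm dP/\mathrm dR-1)^2\,\mathrm dR$ when $P\ll R$.

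\subsubsection*{Standard tools}
We use three facts about a filtration $(\F_n)$.
\begin{itemize}
\item[(F1)] A square integrable martingale converges a.s.\ on the event that the conditional variances of its increments have a finite sum.
\item[(F2)] If $W_n\in\F_n$, then $\sum_n\PP(W_n\mid\F_{n-1})<\infty$ a.s.\ on the event that only finitely many $W_n$ occur (L\'evy's form of the Borel--Cantelli Lemma).
\item[(F3)] If $Y_n$ are uniformly bounded and $Y_n\to Y$ a.s., then $\E[Y_n\mid\F_n]\to\E[Y\mid\F_\infty]$ a.s.\ (Blackwell and Dubins (1962), Theorem 2).
\end{itemize}
We also use the following selection theorem (Kechris (1995), Corollary 18.7).
\begin{itemize}
\item[(F4)] Let $\mathcal C,\mathcal U$ be standard Borel spaces, $\Lambda$ a probability measure on $\mathcal U$, and $\mathcal E\subseteq\mathcal C\times\mathcal U$ a Borel set all of whose sections $\mathcal E_c$ have positive $\Lambda$-measure. Then some Borel map $\Phi:\mathcal C\to\mathcal U$ satisfies $\Phi(c)\in\mathcal E_c$ for all $c$.
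\end{itemize}

\subsubsection*{Probes}
The next definition isolates the properties of the block product that we need.

\begin{definition}
An \emph{$N$-probe} on a finite set $I$ of periods consists of a statistic $b:S^I\to[-1,1]$, an \emph{alarm} $W\subseteq S^I$, two laws $\lambda^0,\lambda^1\in\Delta(X_0^I)$, and a \emph{discrepancy} $d:X_0^I\times S^I\to\mathbb R$, such that, with $R^0=P_{\lambda^0}$ and $R^1=P_{\lambda^1}$:
\begin{itemize}
\item[(P1)] $|P_x(b)|\le 3/N+2P_x(W)$ for every $x\in X^I$.
\item[(P2)] $R^0(b)=0$ and $R^1(b)=1/N$.
\item[(P3)] $R^1\ll R^0$, and each of $\chi^2(R^1,R^0)$, $R^0(W)$, $R^1(W)$ is at most $N^{-5/4}$.
\item[(P4)] For $u\in X_0^I$ and $x\in X^I$, the $P_x$-expectation of $d(u,\cdot)$ is $0$ if $x=u$ and at least $1$ otherwise, and its $P_x$-variance is at most $N^{1/2}$.
\end{itemize}
\end{definition}

Noise is what makes (P1) compatible with the other conditions: no choice of states can move the mean of $b$ much further than $\lambda^1$ does without setting off the alarm.

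\begin{lemma}\label{lem:parity}
In the setting of Theorem~\ref{thm:threshold}(1), for all sufficiently large $N$, every tail of $D$ contains a finite set that carries an $N$-probe.
\end{lemma}

\begin{proof}
Let $\rho_j=1-2e_j\in[1/2,1]$. Add successive periods of the tail to $I$ until $\rho=\prod_{j\in I}\rho_j$ is at most $2/N$. This happens because $\sum_{j\in D} e_j=\infty$, and then $\rho>1/N$. Let $W=\emptyset$ and $b(y)=(N\rho)^{-1}\prod_{j\in I}y_j$, so that $P_x(b)=N^{-1}\prod_{j\in I}x_j$. Let $\lambda^0$ be uniform on $X_0^I$ and $\lambda^1$ uniform on $\{\prod_j x_j=1\}$. Then (P1) and (P2) hold. Also $\mathrm dR^1/\mathrm dR^0=1+\rho\prod_j y_j$, so $\chi^2(R^1,R^0)=\rho^2\le4/N^2$. Finally let $d(u,y)=\sum_{j\in I}(\rho_j-u_jy_j)$. Under $P_x$ its mean is $\sum_{j:\,x_j\ne u_j}2\rho_j$ and its variance is $\sum_j(1-\rho_j^2)\le2\log(1/\rho)\le2\log N$.
\end{proof}

For a general channel we replace the parity by an oscillating function of a sum, and we hide its phase by making the states within the block exchangeable.

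\begin{lemma}\label{lem:probe}
If $K$ is not trivial, then two states can be named $-1$ and $+1$ so that $N$-probes exist for all sufficiently large $N$.
\end{lemma}

\begin{proof}
\emph{Step 1: the two states.} Some edge of $\conv K$ has endpoints whose supports intersect. Indeed, let $K_z\ne K_{z'}$ be vertices whose supports intersect, and consider the linear functional $q\mapsto q(\operatorname{supp}K_z)$. Suppose that it vanishes at all neighbors of $K_z$. Then $K_z$ is its unique maximizer, so there is a path of edges from $K_{z'}$ to $K_z$ along which it increases. The functional is positive at $K_{z'}$, hence at the penultimate vertex of this path, a contradiction.

Call the endpoints of such an edge $K_{-1}$ and $K_{+1}$. Let $r$ be their average and write $K_{\pm1}=r(1\pm\theta)$, where $\theta:S\to[-1,1]$ vanishes off the support of $r$. Then $r(\theta)=0$, and $\kappa=r(\theta^2)$ lies in $(0,1)$, because the endpoints are distinct and share an outcome. The function $g=\theta/\kappa$ satisfies $K_{\pm1}(g)=\pm1$. Let $v_z$ be the variance of $g$ under $K_z$, and let
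\[
v=(v_{-1}+v_{+1})/2=1/\kappa-1>0 .
\]

Let $|I|=m$, and put
\[
t=m^{1/6},\qquad \varphi=\sqrt{t/m},\qquad w=t^{-2},\qquad \eta=e^{-vt/2}.
\]
Asymptotic notation refers to $m\to\infty$, with constants that depend only on $K$. We have $m\varphi^3\to0$, $m\varphi^2w\to0$ and $mw^2=t^2$. A quantity is \emph{negligible} if it is $O(e^{-\gamma t^2})$ for some $\gamma>0$.

\emph{Step 2: the statistic.} Let $\tilde b(y)=\sin\bigl(\varphi\sum_{j\in I}g(y_j)\bigr)$. Let $W$ be the event that the empirical distribution of the outcomes in $I$ is at $\ell^1$-distance more than $w$ from $r$. Call $x\in X^I$ \emph{balanced} if $\|m^{-1}\sum_jK_{x_j}-r\|_1\le2w$. By Hoeffding's inequality, for large $m$,
\begin{equation}\label{eq:unbalanced}
P_x(W)\ge1/2\quad\text{for every $x$ that is not balanced.}
\end{equation}
Let $x$ be balanced. Applying an affine functional that vanishes on our edge and is positive at the other vertices, we see that $O(mw)$ coordinates of $x$ lie outside $X_0$. Applying $q\mapsto q(g)$, we then see that each of $\pm1$ occurs $m/2+O(mw)$ times. So $\sum_jv_{x_j}=mv+O(mw)$. Put $\Sigma(x)=\sum_jK_{x_j}(g)$, which equals $\sum_jx_j$ on $X_0^I$. Multiplying the expansions
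\[
K_z(e^{i\varphi g})=\exp\bigl(i\varphi K_z(g)-\varphi^2v_z/2+O(\varphi^3)\bigr)
\]
and taking imaginary parts gives
\begin{equation}\label{eq:balanced}
P_x(\tilde b)=\eta\bigl(\sin(\varphi\Sigma(x))+o(1)\bigr)\quad\text{uniformly over balanced $x$.}
\end{equation}

\emph{Step 3: the two laws.} We use the Curie--Weiss distribution and its classical representation as a mixture of coin tosses. Define $J\in(0,1)$ by $1/J=1+1/(8v)$. Draw $(\beta,x)\in\mathbb R\times X_0^I$ with density proportional to
\[
\exp\bigl(\beta\Sigma(x)-m\beta^2/(2J)\bigr),
\]
and then draw $y$ from $P_x$. Given $x$, the variable $\beta$ is normal with mean $J\Sigma/m$ and variance $J/m$. Given $\beta$, the pairs $(x_j,y_j)$ are i.i.d., $x_j$ has mean $\tanh\beta$, and $y_j$ has law $r(1+\theta\tanh\beta)$. Let $\lambda^0$ be the law of $x$ and let
\[
\lambda^1=(1+\sin(\varphi\Sigma))\,\lambda^0 .
\]
This is a probability measure because $\lambda^0$ is invariant under $x\mapsto-x$.

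The density of $\beta$ is proportional to $(\cosh\beta)^me^{-m\beta^2/(2J)}$. Since $1\le\cosh\beta\le e^{\beta^2/2}$ and $J<1$, the probability that $|\beta|>w/2$ is negligible. By Hoeffding's inequality $R^0(W)$ is negligible too. So are $R^1(W)\le2R^0(W)$ and, by \eqref{eq:unbalanced}, the probability that $x$ is not balanced. Moreover,
\[
\bigl|\E[e^{2i\varphi\Sigma}\mid\beta]\bigr|^2=\bigl(1-(1-\tanh^2\beta)\sin^2(2\varphi)\bigr)^m\to0
\]
uniformly on $|\beta|\le w/2$, so $\E\sin^2(\varphi\Sigma)\to1/2$. Thus \eqref{eq:balanced} yields
\begin{equation}\label{eq:means}
R^0(\tilde b)=o(\eta),\qquad R^1(\tilde b)=\bigl(\tfrac12+o(1)\bigr)\eta .
\end{equation}

\emph{Step 4: the outcomes hide the phase.} We have $R^1\le 2R^0$ and $\mathrm dR^1/\mathrm dR^0-1=\E[\sin(\varphi\Sigma)\mid y]$. Let $\tau=v\varphi$ and $\psi=\varphi+\tau$. The conditional normality of $\beta$ gives
\[
\E[e^{-im\tau\beta/J}\mid x,y]=e^{-i\tau\Sigma-m\tau^2/(2J)},
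\]
and therefore
\[
\E[e^{i\varphi\Sigma}\mid y]=e^{m\tau^2/(2J)}\,\E\Bigl[e^{-im\tau\beta/J}\,\E[e^{i\psi\Sigma}\mid\beta,y]\Bigm| y\Bigr].
\]
A random sign $\xi$ satisfies $|\E e^{i\psi\xi}|^2=1-\Var(\xi)\sin^2\psi$. By Jensen's inequality and the conditional independence of the pairs,
\[
\chi^2(R^1,R^0)\le e^{m\tau^2/J}\,\E\bigl|\E[e^{i\psi\Sigma}\mid\beta,y]\bigr|^2
=e^{m\tau^2/J}\,\E\bigl(1-V(\beta)\sin^2\psi\bigr)^m,
\]
where
\[
V(\beta)=\E\bigl[\Var(x_j\mid\beta,y_j)\bigm|\beta\bigr]=(1-\tanh^2\beta)\;r\Bigl(\frac{1-\theta^2}{1+\theta\tanh\beta}\Bigr).
\]
The function $V$ is continuous and $V(0)=1-\kappa=v/(1+v)$. Hence $mV(\beta)\sin^2\psi=t(v+v^2+o(1))$ uniformly on $|\beta|\le w/2$, whereas $m\tau^2/J=t(v^2+v/8)$. The contribution of $|\beta|>w/2$ is negligible. We conclude that
\begin{equation}\label{eq:chi}
\chi^2(R^1,R^0)\le e^{-t(7v/8+o(1))}=\eta^{7/4+o(1)} .
\end{equation}

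\emph{Step 5: normalization.} Given a large $N$, let $m$ be the largest integer for which $\eta\ge8/N$. Then $N\eta\to8$ and $m=O(\log^6N)$. Set
\[
b=\frac{\tilde b-R^0(\tilde b)}{N\bigl(R^1(\tilde b)-R^0(\tilde b)\bigr)} .
\]
By \eqref{eq:means} the denominator tends to $4$, so $|b|\le1$ and (P2) holds. For balanced $x$, \eqref{eq:balanced} gives $|P_x(b)|\le(2+o(1))/N$. For other $x$, (P1) follows from \eqref{eq:unbalanced}. Step 3 and \eqref{eq:chi} give (P3). Finally, since $K_{\pm1}$ are vertices, for each $z\in X_0$ there is $d_z:S\to\mathbb R$ with $K_z(d_z)=0$ and $K_{z'}(d_z)\ge1$ for all states $z'\ne z$. The function $d(u,y)=\sum_jd_{u_j}(y_j)$ has the means required in (P4), and its variance is $O(m)$.
\end{proof}

\subsection{Proof}

From here on the argument is the same for both theorems. By Lemmas~\ref{lem:parity} and~\ref{lem:probe} we can choose finite \emph{blocks} $I_1,I_2,\dots\subseteq D$ as follows. Each block ends before the next one begins. With $B=\bigcup_nI_n$, the set $M=D\setminus B$ of \emph{message periods} is infinite. The indices $n$ are divided into consecutive \emph{levels} $L_1,L_2,\dots$ of sizes $N_k\ge2^k$, and for $n\in L_k$ the block $I_n$ carries an $N_k$-probe $(b_n,W_n,\lambda_n^0,\lambda_n^1,d_n)$, with outcome laws $R^0_n,R^1_n$. A function defined on a block is applied to a longer sequence by restriction.

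\subsubsection*{Reading a number from the forecasts}
Given forecasts $p$ and a realization $y$ with $p_j(y_j)>0$ for all $j$, define
\[
\ell_n=\frac{R_n^0\bigl((y_j)_{j\in I_n}\bigr)}{\prod_{j\in I_n}p_j(y_j)},\qquad
Z_n=2b_n(y)\bigl(1-\sqrt{\ell_n}\bigr),\qquad
\Theta(p,y)=\limsup_{k\to\infty}\frac1k\sum_{n\in L_1\cup\dots\cup L_k}Z_n .
\]
The laws $R_n^0$ serve as the benchmark. Call the forecasts \emph{ordinary} over $y$ if they do not outperform it, in the sense that
\[
\inf_{n\ge n_1}\ell_{n_1}\ell_{n_1+1}\cdots\ell_n>0\quad\text{for some }n_1 .
\]
Let $\F_n$ be generated by all the outcomes up to the end of $I_n$, and let $\F_0$ be trivial. The next lemma uses the Hellinger method of Kakutani (1948) and Kabanov, Liptser and Shiryaev (1977).

\begin{lemma}\label{lem:read}
Let $y$ be drawn from a theory $\mu$ and let $p$ be the forecasts of $\mu$. Almost surely on the event that $p$ is ordinary, the series $\sum_n\bigl(Z_n-\E[b_n\mid\F_{n-1}]\bigr)$ converges.
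\end{lemma}

\begin{proof}
Condition on an atom of $\F_{n-1}$ of positive probability. Let $\alpha$ be the conditional law of the subsequent outcomes up to the end of $I_n$. Let $\alpha'$ be the law obtained by drawing these outcomes one at a time as follows. In a period of $I_n$, use the conditional probabilities of $R_n^0$ given the earlier outcomes in $I_n$. In any other period, use the forecast of $\mu$. Undefined conditional probabilities are chosen arbitrarily. The marginal of $\alpha'$ on $I_n$ is $R^0_n$, so $\alpha'(b_n)=0$. Also $\ell_n=\alpha'/\alpha$ wherever $\alpha>0$.

Let $h_n=\sum(\sqrt\alpha-\sqrt{\alpha'})^2\in[0,2]$, an $\F_{n-1}$-measurable variable. From the identity
\[
2\sqrt\alpha(\sqrt\alpha-\sqrt{\alpha'})=\alpha-\alpha'+(\sqrt\alpha-\sqrt{\alpha'})^2
\]
and from $|b_n|\le1$ we get
\[
\bigl|\E[Z_n-b_n\mid\F_{n-1}]\bigr|\le h_n,\qquad
\E[Z_n^2\mid\F_{n-1}]\le4h_n,\qquad
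\E[\sqrt{\ell_n}\mid\F_{n-1}]=1-h_n/2 .
\]
By the last equality, for each $n_1$ the process $\sqrt{\ell_{n_1}\cdots\ell_n}\,e^{(h_{n_1}+\dots+h_n)/2}$ is a nonnegative supermartingale, and so is a.s.\ bounded. Hence $\sum_n h_n<\infty$ a.s.\ on the event that $p$ is ordinary. On that event $\sum_n(Z_n-\E[Z_n\mid\F_{n-1}])$ converges by (F1), and $\sum_n\E[Z_n-b_n\mid\F_{n-1}]$ converges absolutely.
\end{proof}

\subsubsection*{Checking a claim about the states}
For $n\in L_k$ and $x\in X^{I_n}$, let $f_n(x)$ be the point of $[-3/N_k,3/N_k]$ nearest to $P_x(b_n)$. By (P1),
\begin{equation}\label{eq:trunc}
|P_x(b_n)-f_n(x)|\le2P_x(W_n).
\end{equation}
Put $A_k(x)=\sum_{n\in L_k}f_n(x)\in[-3,3]$. A \emph{claim} is an element $u$ of $\mathcal U=X_0^B$. We say that $y$ \emph{confirms} $u$ if
\begin{itemize}
\item[(C1)] the limit $A(u)=\lim_kA_k(u)$ exists;
\item[(C2)] only finitely many of the alarms $W_n$ occur in $y$;
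\item[(C3)] $N_k^{-1}\sum_{n\in L_k}d_n(u,y)\to0$.
\end{itemize}
For each claim $u$ define a test $T_u$. It returns FAIL if $p_j(y_j)=0$ for some $j$. Otherwise,
\[
T_u(p,y)=\mathrm{FAIL}\iff y\text{ confirms }u,\quad p\text{ is ordinary over }y,\quad\text{and}\quad\Theta(p,y)\ne A(u).
\]
The verdict is a Borel function of $(u,p,y)$. We now show that correct forecasts pass even if the claim is computed, in any Borel way, from the entire infinite message.

\begin{lemma}\label{lem:valid}
Let $y\mapsto u(y)\in\mathcal U$ be a Borel map that depends only on the outcomes in $M$. Then the test $T(p,y)=T_{u(y)}(p,y)$ accepts the paradigm with probability $1$.
\end{lemma}

\begin{proof}
Draw $x$ from $\lambda$ and $y$ from $P_x$. Let $p$ be the forecasts of $P_\lambda$, let $u=u(y)$, and let $C$ be the event that $y$ confirms $u$. Let $\G_k=\F_{\max L_k}$ and $\G_0=\F_0$. These $\sigma$-fields increase to $\sigma(y)$, and both $C$ and $A(u)1_C$ are $\sigma(y)$-measurable.

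Given $x$ and the outcomes in $M$, the claim $u$ is fixed and the outcomes in the blocks are distributed according to $P_x$. By (P4), the average in (C3) has conditional variance at most $N_k^{-1/2}$, which is summable. So it differs from its conditional mean by $o(1)$ a.s. Again by (P4), that mean is at least the fraction of blocks of level $k$ on which $x$ and $u$ differ. On $C$ this fraction therefore tends to $0$. Since $|f_n|\le3/N_k$, it follows that $A_k(x)\to A(u)$ a.s.\ on $C$.

By (F3), $\E[A_k(x)1_C\mid\G_{k-1}]\to A(u)1_C$ a.s. Also $|\E[A_k(x)1_{C^c}\mid\G_{k-1}]|\le3\PP(C^c\mid\G_{k-1})$, which tends to $0$ a.s.\ on $C$. Thus
\begin{equation}\label{eq:learn}
\E[A_k(x)\mid\G_{k-1}]\to A(u)\quad\text{a.s.\ on }C.
\end{equation}
Let $Y_k=\sum_{n\in L_k}\E[f_n(x)\mid\F_{n-1}]$. This variable is $\G_k$-measurable, it is bounded by $3$, and $\E[Y_k\mid\G_{k-1}]=\E[A_k(x)\mid\G_{k-1}]$. The strong law for bounded martingale differences and \eqref{eq:learn} give
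\begin{equation}\label{eq:cesaro}
(Y_1+\dots+Y_k)/k\to A(u)\quad\text{a.s.\ on }C.
\end{equation}

Given $x$, the outcomes in $I_n$ are independent of $\F_{n-1}$. Taking conditional expectations in \eqref{eq:trunc} therefore gives
\[
\bigl|\E[b_n\mid\F_{n-1}]-\E[f_n(x)\mid\F_{n-1}]\bigr|\le2\PP(W_n\mid\F_{n-1}).
\]
By (C2) and (F2), the right side is summable a.s.\ on $C$. Together with Lemma~\ref{lem:read}, this shows that $\sum_n(Z_n-\E[f_n(x)\mid\F_{n-1}])$ converges a.s.\ on the event that $C$ occurs and $p$ is ordinary. On that event $\Theta(p,y)=A(u)$ a.s., by \eqref{eq:cesaro}. So failure has probability $0$.
\end{proof}

\subsubsection*{The message}
Write $\Gamma$ for the paradigm, and let $\mathcal C=\Delta(\Delta(\Omega))\times\Gamma\times\N$ be the set of triples $c=(\zeta,\mu,j_0)$ that appear in Definition~\ref{def:universal}. It is an uncountable Polish space, so we can fix a Borel isomorphism $c\mapsto(c_l)_{l\in\N}$ of $\mathcal C$ onto $X_0^\N$. Partition $M$ into infinite sets $M_0,M_1,\dots$.

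In both settings there are an outcome $s^*$ and numbers $q_-<q_+$ such that, in every period, $s^*$ has probability at most $q_-$ in state $-1$ and at least $q_+$ in state $+1$. Let $\hat c(y)$ be the element of $\mathcal C$ whose $l$-th digit is $+1$ exactly when the upper limiting frequency of $s^*$ along $M_l$ exceeds $(q_-+q_+)/2$. The map $\hat c$ is Borel and depends only on the outcomes in $M$.

Let $c=(\zeta,\mu,j_0)$, and call a block \emph{late} if it lies in $[j_0,\infty)$. For $u\in\mathcal U$ define a theory $\mu_{c,u}$ by overwriting some of the states that underlie $\mu$: the late blocks receive the states $u$, and the periods of $M_l\cap[j_0,\infty)$ receive the state $c_l$. Equivalently, $\mu_{c,u}$ is the product of the prescribed outcome distributions in these periods and the marginal of $\mu$ on all other periods. So $\mu_{c,u}$ belongs to $\Gamma$, agrees with $\mu$ outside $D\cap[j_0,\infty)$, and is a Borel function of $(c,u)$. By the strong law,
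\begin{equation}\label{eq:decode}
\hat c(y)=c\quad\text{for $\mu_{c,u}$-almost every }y.
\end{equation}

For $a\in[0,1]$ let $\Lambda_a=\bigotimes_n\bigl((1-a)\lambda_n^0+a\lambda_n^1\bigr)\in\Delta(\mathcal U)$, and let $\Lambda=\int_0^1\Lambda_a\,\mathrm da$.

\begin{lemma}\label{lem:fail}
For every $c=(\zeta,\mu,j_0)\in\mathcal C$ we have $\pi_{T_u}(\zeta,\mu_{c,u})=0$ for $\Lambda$-almost every $u$.
\end{lemma}

\begin{proof}
Let $Q_a=\int\mu_{c,u}\,\Lambda_a(\mathrm du)$. Under $Q_a$ the late blocks are independent of each other and of the remaining outcomes, and block $n$ has law $(1-a)R_n^0+aR_n^1$. The law of the remaining outcomes does not depend on $a$. By (P3), $\sum_n\chi^2(R_n^1,R_n^0)\le\sum_kN_k^{-1/4}<\infty$. The partial products of the block densities of $Q_a$ with respect to $Q_0$ form a martingale with second moments at most $\prod_n(1+\chi^2(R_n^1,R_n^0))<\infty$. Hence
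\begin{equation}\label{eq:ac}
Q_a\ll Q_0\quad\text{for every }a .
\end{equation}

Fix a theory $\nu$, and complete its forecasts arbitrarily where they are undefined. Under $Q_0$, the running product of $p_j(y_j)/Q_0(y_j\mid y|_j)$ over the periods $j$ of the late blocks is a nonnegative supermartingale, and so is a.s.\ bounded. If $I_{n_1}$ is the first late block, the value of this product at the end of $I_n$ is $1/(\ell_{n_1}\cdots\ell_n)$. So, for $Q_0$-almost every $y$, either $\nu$ gives probability zero to some $y|_j$, or its forecasts are ordinary over $y$.

The events $\{(\nu,y):\Theta(p,y)=a\}$ are disjoint for distinct $a$. So all but countably many of them are $\zeta\otimes Q_0$-null. Fix $a$ for which this event is null. By \eqref{eq:ac}, for $\zeta\otimes Q_a$-almost every $(\nu,y)$,
\begin{equation}\label{eq:wrong}
\text{some $y|_j$ is $\nu$-null, or $p$ is ordinary and $\Theta(p,y)\ne a$.}
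\end{equation}

Now draw $u$ from $\Lambda_a$, then $y$ from $\mu_{c,u}$, and independently $\nu$ from $\zeta$. The pair $(\nu,y)$ has law $\zeta\otimes Q_a$. By (P2), (P3) and \eqref{eq:trunc}, the mean of $A_k(u)$ is within $2N_k^{-1/4}$ of $a$. Its variance is at most $9/N_k$. So (C1) holds a.s., with $A(u)=a$. The probabilities of the alarms are summable by (P3), so (C2) holds a.s. For a level that consists of late blocks, the average in (C3) has mean $0$ and variance at most $N_k^{-1/2}$ given $u$, so (C3) holds a.s. Thus $y$ a.s.\ confirms $u$, and \eqref{eq:wrong} shows that $\nu$ a.s.\ does not pass $T_u$ over $y$. By Fubini's Theorem, $\pi_{T_u}(\zeta,\mu_{c,u})=0$ for $\Lambda_a$-almost every $u$. Integrating over $a$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(1) and~\ref{thm:threshold}(1)]
The set of $(u,\nu,y)$ for which $\nu$ passes $T_u$ over $y$ is Borel, and $(c,u)\mapsto\zeta\otimes\mu_{c,u}$ is a Borel map. Therefore
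\[
\mathcal E=\{(c,u)\in\mathcal C\times\mathcal U:\ \pi_{T_u}(\zeta,\mu_{c,u})=0\},\qquad\text{where }c=(\zeta,\mu,j_0),
\]
is a Borel set (Kechris (1995), Theorem 17.25). By Lemma~\ref{lem:fail}, all its sections $\mathcal E_c$ have $\Lambda$-measure $1$. Let $\Phi$ be given by (F4), and define
\[
T(p,y)=T_{\Phi(\hat c(y))}(p,y).
\]
This is a prequential test, and by Lemma~\ref{lem:valid} it accepts $\Gamma$ with probability $1$. Given $c=(\zeta,\mu,j_0)$, let $\mu'=\mu_{c,\Phi(c)}$. This theory lies in $\Gamma$ and has the same marginal as $\mu$ outside $D\cap[j_0,\infty)$. By \eqref{eq:decode} and the choice of $\Phi$,
\[
\pi_T(\zeta,\mu')=\pi_{T_{\Phi(c)}}(\zeta,\mu_{c,\Phi(c)})=0 .\qedhere
\]
\end{proof}

\section{Testing and merging}

Sandroni and Shmaya (2013) call a paradigm \emph{learnable} if one of its theories merges with all the others in the sense of Kalai and Lehrer (1994), meaning that its forecasts almost surely approach the correct ones. They observe that the binary exchangeable paradigm is learnable and has a non-manipulable prequential test, whereas the paradigm of all theories has neither property. From these two examples one might suspect that a convex and compact paradigm can be tested only when it has enough structure to be learned.

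Theorem~\ref{thm:main} shows that this is not so, because $\Gamma_K$ is not learnable when $K_z\ne K_{z'}$ for some states $z,z'$. To see this, fix a theory $\nu$ and choose the states one at a time. The states before period $j$ determine the distribution of the forecast of $\nu$ at period $j$. So we can choose $x_j\in\{z,z'\}$ such that, with probability at least $1/2$, this forecast is undefined or is at distance at least $\|K_z-K_{z'}\|_1/2$ from $K_{x_j}$. Then $\nu$ does not merge with $P_x$.

\appendix
\section{Proof of the second parts of Theorems~\ref{thm:main} and~\ref{thm:threshold}}

We follow the proof of Proposition~\ref{prop:shmaya} in Shmaya (2008), letting Bob announce contingent plans, a device used in Shmaya (2011). We need Martin's (1998) theorem in the form used in the first of these papers.

\begin{martins-theorem}
Consider a zero-sum game in which, in every period, two players choose actions simultaneously and then observe them. Assume that one action set is finite, the other is countable, and the payoff is a bounded Borel function of the play. Then the game has a value in behavioral strategies.
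\end{martins-theorem}

A \emph{plan for period $j$} is a map $g_j$ from $X^j$ to the rational distributions of full support on $X$. A sequence $g$ of plans, one for each period, defines the law $\lambda[g]\in\Delta(X^\N)$ whose conditional distribution after $h\in X^j$ is $g_j(h)$. A \emph{rule} $\sigma$ assigns to every $j$ and $h\in X^j$ a plan $\sigma_h$ for period $j$. Let $\lambda^{\sigma,x}$ be the law defined by the plans $\sigma_{x|_j}$, $j\in\N$.

\begin{lemma}\label{lem:game}
Let $G:\Delta(X^\N)\times X^\N\to[0,1]$ be Borel, with $\int G(\lambda,x)\lambda(\mathrm dx)\ge1-\epsilon$ for all $\lambda$. For every $\delta>0$ there is a random rule $\sigma$ such that $\E\, G(\lambda^{\sigma,x},x)>1-\epsilon-\delta$ for all $x$.
\end{lemma}

\begin{proof}
Let Bob choose $g_j$ and Nature choose $x_j$ in period $j$, with payoff $G(\lambda[g],x)$ to Bob. The plans for each period can be indexed by $\N$, so Martin's Theorem applies. Given a behavioral strategy $\tau$ of Nature, choose plans recursively so that
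\[
\|g_j(h)-\tau(g_0,h_0,\dots,g_{j-1},h_{j-1})\|_1\le\delta2^{-j-1}\quad\text{for all }h\in X^j .
\]
If Bob plays this fixed sequence, the law of $x$ is within $\delta/2$ of $\lambda[g]$ in total variation. So the value is at least $1-\epsilon-\delta/2$, and Bob has a behavioral strategy that guarantees more than $1-\epsilon-\delta$. Performing all its lotteries in advance gives the random rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
We may assume that the $K_z$ have disjoint supports, so that each outcome reveals its state. Apply Lemma~\ref{lem:game} to $G(\lambda,x)=P_x(\{y:P_\lambda\text{ passes over }y\})$. Given $\sigma$, let $\lambda_\sigma$ be the law whose conditional distribution after $h$ is $\sigma_h(h)$. For $P_x$-almost every $y$, the theories $P_{\lambda_\sigma}$ and $P_{\lambda^{\sigma,x}}$ make the same forecast at each period $j$, namely $\sum_z\sigma_h(h)(z)K_z$ with $h=x|_j$. Hence the random theory $P_{\lambda_\sigma}\in\Gamma_K$ passes with probability greater than $1-\epsilon-\delta$ under every $P_x$, and therefore under every member of $\Gamma_K$.
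\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(2)]
Here $X=S$. Let $G(\lambda,y)$ be $1$ if $P_\lambda$ passes over $y$ and $0$ otherwise. We have $P_\lambda\ge\bigl(\prod_j(1-e_j)\bigr)\lambda$, and the product is positive. Since $P_\lambda$ passes $P_\lambda$-almost surely, it also passes $\lambda$-almost surely. So Lemma~\ref{lem:game} applies with $\epsilon=0$. The forecast of $P_{\lambda^{\sigma,y}}$ over $y$ at period $j$ depends only on $y|_j$ and on the plans for periods $0,\dots,j$. For a fixed rule $\sigma$ it is therefore a function of $y|_j$. These forecasts have full support and define a theory $\nu_\sigma$, which passes over $y$ exactly when $G(\lambda^{\sigma,y},y)=1$. The law of $\nu_\sigma$ is the required strategy.
\end{proof}

\end{document}
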